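\documentclass[aps,pra,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\mc}{\mathcal}
\newcommand{\id}{\mathrm{id}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\begin{document}

\title{Every entangled state gives an exponential advantage in some channel learning task}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bell pairs reduce the sample complexity of Pauli channel learning exponentially, but very noisy Bell pairs and bound entangled states do not. We show that this limitation belongs to the task. For every finite-dimensional entangled state $\rho$, we construct a channel testing problem on $O(n)$ qubits that is solved by a constant number of non-adaptive queries with the probe $\rho^{\otimes n}$. Every scheme whose states and operations are separable between system and ancilla needs $2^{\Omega(n)}$ queries for it, even with mid-circuit measurement and feedforward. We also determine how large the advantage of a given probe can be. Among all tasks, with outputs of any dimension, that ask for bounded expectation values accessible from $\rho$ by one fixed measurement, the worst-case variance of unbiased entanglement-free estimation from $N$ queries is exactly $(1+2R(\rho))^2/N$, where $R$ is the robustness of entanglement. At fixed precision a smoothed robustness gives matching bounds. For $\rho^{\otimes n}$ their exponent lies between twice the regularized relative entropy of entanglement and twice the entanglement cost, so for pure states it is twice the entropy of entanglement. The hard channels are tailored to the probe and are not Pauli channels.
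\end{abstract}

\maketitle

Some properties of a quantum channel can be learned exponentially faster if its input is entangled with an ancilla~\cite{huang,czsj,oh}, and such savings have been observed in experiments~\cite{liu,seif}. Chen, Oh, Zhou, Huang and Jiang~\cite{source} gave the comparison a resource-theoretic form. They defined learning without entanglement by allowing all operations that are separable between system and ancilla. In that model, estimating the eigenvalues of an $n$-qubit Pauli channel takes $\Theta(2^n/\varepsilon^2)$ queries, whereas a probe made of $n$ Bell pairs takes $\Theta(1/\varepsilon^2)$. They asked how learning is related to the resource theory of entanglement between these two extremes.

Later work has studied this question mainly through Pauli channels. Kim and Oh~\cite{kim} showed that a probe with small entanglement entropy can keep the advantage. Kang, Jeon and Oh~\cite{kang} showed that probes obeying the reduction criterion, which include all bound entangled states, lose it. They asked which properties of a resource are necessary and sufficient for an exponential learning advantage, and how far their obstruction extends to other tasks. For general channels, Piani and Watrous~\cite{pw} proved that every entangled state improves the single-shot discrimination of some pair of channels, but the improvement can be arbitrarily small. In the neighboring problem of classical communication~\cite{bwy}, some entangled states were recently reported to give no asymptotic gain at all~\cite{notall}. These results suggest that an exponential advantage should need a strong form of entanglement.

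In this work we show that it does not. For every entangled state $\rho$ we construct a testing problem on $O(n)$ qubits that takes $O(1)$ queries with the probe $\rho^{\otimes n}$ and $2^{\Omega(n)}$ queries in the model of Ref.~\cite{source}. So a state gives an exponential advantage in some task if and only if it is entangled. We then ask how large the advantage can be. For the estimation of bounded expectation values, a class that contains Pauli eigenvalue estimation, we prove that the largest cost of giving up a probe is the square of its robustness of entanglement, suitably smoothed. This links sample complexity to the standard asymptotic entanglement measures.

\section{Setup}

All systems are finite-dimensional, all measurements have finitely many outcomes, and $\log$ is base two. The learner queries an unknown channel $\Lambda$ with input $S$ and output $T$. We write $\mc D(X)=\Tr[X]\,I/\dim T$ for the completely depolarizing channel.

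An \emph{entanglement-free scheme} feeds a state of $S$ to the first query. After each query it applies a quantum instrument from $T$ to $S$, records the classical outcome, and feeds the quantum output to the next query. After the last query it measures $T$. Every choice may depend on all earlier outcomes. For $T=S$ these are the classical-memory-assisted schemes of Ref.~\cite{source}, which are shown there to have the same power as separable schemes with an arbitrarily large ancilla. Allowing $T\ne S$ is only a convenience. One may replace $\Lambda$ by the channel $X\mapsto (I_S/d_S)\otimes\Lambda(\Tr_TX)$ on $S\otimes T$, and a scheme for this channel is a scheme for $\Lambda$.

Let $\rho$ be a state of $S$ and an ancilla $A$. A \emph{$\rho$-assisted scheme} feeds the $S$ half of a fresh copy of $\rho$ to each query, applies one fixed measurement to $TA$, and keeps only the classical outcome. It uses no adaptivity and no quantum memory between queries. If $\rho$ is separable, an entanglement-free scheme reproduces its statistics by sampling a product state from a decomposition of $\rho$. Any advantage therefore requires entanglement in the probe.

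\section{Exponential advantage from every entangled state}

\begin{theorem}\label{th:every}
Let $\rho$ be an entangled state. There are constants $c>0$ and $N_0$, depending only on $\rho$, such that for all large $n$ there is a family $\{\Lambda_k\}_k$ of $2^{O(n)}$ entanglement-breaking channels on $O(n)$ qubits with the following properties.
\begin{enumerate}
\item[(a)] A $\rho^{\otimes n}$-assisted scheme decides whether $\Lambda=\mc D$ or $\Lambda\in\{\Lambda_k\}_k$ with $N_0$ queries and error at most $e^{-cn}$. Its measurement is a product of $n$ identical local measurements.
\item[(b)] Every entanglement-free scheme that decides this with error at most $1/3$ needs at least $e^{cn}$ queries. This holds even if, after its last measurement, it is given $k$ and only has to decide between $\mc D$ and $\Lambda_k$.
\end{enumerate}
There is also a family of $2^{O(n\log n)}$ channels on $O(n\log n)$ qubits satisfying (a) and (b) for which the assisted learner, given $k$ after measuring, decides from one query in time polynomial in $n$.
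\end{theorem}

The theorem applies to bound entangled states, so the obstruction of Ref.~\cite{kang} does not extend to general channels. It also applies to depolarized Bell pairs of any fidelity above $1/2$. In the Pauli protocol analyzed in Ref.~\cite{source}, any constant noise on the Bell pairs causes an overhead exponential in $n$. Here the number of queries stays constant in $n$ for as long as the pairs are entangled.

\begin{proof}[Proof sketch of Theorem~\ref{th:every}]
Choose a positive map that detects $\rho$. From it we build a local channel that draws a hidden bit $b$ and emits a quantum hint about $b$. Without entanglement no measurement of the hint ever makes $b=1$ the likelier value, so the best guess is right with probability $\beta=\Pr[b=0]$. With $\rho$ it is right with some probability $\alpha>\beta$.

The channel $\Lambda_k$ runs this on $n$ sites and draws a random word from a code of rate between $\beta$ and $\alpha$. It scrambles each symbol with the unknown key $k$, and writes the $i$th symbol in the $Z$ or $X$ basis according to $b_i$. The assisted learner reads a fraction $\alpha$ of the symbols and sees the redundancy of the code. An entropic uncertainty relation limits every entanglement-free learner to about $\beta n$ symbols' worth of information, and below the code rate the outcome is exponentially close to being independent of $k$. The full proof is in SM Sec.~\ref{sm:every}.
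\end{proof}

One might hope to obtain Theorem~\ref{th:every} by amplifying the two channels of Ref.~\cite{pw} into another pair of channels. This is impossible in general, so the unknown key is needed.

\begin{proposition}\label{pr:two}
Let $\rho$ be a depolarized Bell pair of fidelity at most $(1+\sqrt{13})/8\approx0.576$. If a $\rho^{\otimes n}$-assisted scheme distinguishes two known channels with $N$ queries and error at most $1/3$, then an entanglement-free scheme does so with $108N$ queries.
\end{proposition}

The short proof in SM Sec.~\ref{sm:two} is an instance of the signed lifts of Zhu and Wang (see Ref.~\cite{hirche}). We include it only to delimit Theorem~\ref{th:every}.

\section{Tight bounds on the advantage of a probe}

To compare probes quantitatively, we consider all estimation tasks that a probe solves in the way Bell pairs solve Pauli channel learning.

\begin{definition}\label{def:task}
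A \emph{$\rho$-task} consists of an output system $T$ of any finite dimension, a POVM $\{E_z\}_z$ on $TA$, and finitely many functions $g_k$ with values in $[-1,1]$. Its target quantities are
\begin{equation}
f_k(\Lambda)=\sum_zg_k(z)\Tr\big[E_z(\Lambda\otimes\id)(\rho)\big].
\end{equation}
A scheme solves it to precision $\varepsilon$ if it outputs numbers $\hat f_k$ such that, for every channel $\Lambda$ and each $k$, $|\hat f_k-f_k(\Lambda)|\le\varepsilon$ with probability at least $2/3$.
\end{definition}

With the probe $\rho$, sample means are unbiased estimators of variance at most $1/N$, so $O(1/\varepsilon^2)$ queries solve every $\rho$-task. Let $N(\rho,\varepsilon)$ be the supremum, over $\rho$-tasks, of the number of queries that entanglement-free schemes need. Likewise, let $V_N(\rho)$ be the supremum over $\rho$-tasks of $\inf\sup_{k,\Lambda}\operatorname{Var}\hat f_k$, where the infimum runs over $N$-query entanglement-free schemes whose estimators are unbiased for all $\Lambda$.

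For a Hermitian operator $X$ on $SA$, define
\begin{equation}
\gamma(X)=\min\Big\{\sum_i|c_i|:X=\sum_ic_i\,\psi_i\otimes\varphi_i\Big\},\qquad
\gamma_\varepsilon(\rho)=\min_{X=X^\dagger,\ \|X-\rho\|_1\le\varepsilon}\gamma(X),
\end{equation}
where the $c_i$ are real and $\psi_i,\varphi_i$ are states. For a state, $\gamma(\rho)=1+2R(\rho)$, where $R$ is the robustness of entanglement of Vidal and Tarrach~\cite{vt}.

\begin{theorem}\label{th:tight}
For every bipartite state $\rho$, every $N\ge1$ and every $0<\varepsilon<1/5$,
\begin{equation}
V_N(\rho)=\frac{(1+2R(\rho))^2}{N},\qquad\qquad
\frac{\gamma_{5\varepsilon}(\rho)^2}{30\,\varepsilon^2}\le N(\rho,\varepsilon)\le\frac{13\,\gamma_{\varepsilon/2}(\rho)^2}{\varepsilon^2}.
\end{equation}
\end{theorem}

The upper bounds are ordinary quasiprobability sampling. The content of the theorem is that, for every state, there are tasks on which no entanglement-free scheme improves on that method. For $n$ Bell pairs and $\varepsilon\le1/10$ it gives $\Theta(4^n/\varepsilon^2)$, so Pauli channel learning realizes the square root of the largest advantage that its probe can give on $\rho$-tasks. For many copies of a general state, the answer is controlled by the regularized relative entropy of entanglement $E_R^\infty$ and the entanglement cost $E_C$.

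\begin{corollary}\label{co:rate}
For every state $\rho$ and every fixed $0<\varepsilon<1/5$,
\begin{equation}
2^{2nE_R^\infty(\rho)-o(n)}\le N(\rho^{\otimes n},\varepsilon)\le2^{2nE_C(\rho)+o(n)}.
\end{equation}
For a pure state, both rates equal twice the entropy of entanglement.
\end{corollary}

\begin{proof}[Proof sketch of Theorem~\ref{th:tight}]
By duality, there is an observable $W$ whose mean on $\rho$ is $\gamma(\rho)$ times its largest absolute mean on a product state. We want the learner's only signal to be a measurement of $W$, although the channel never touches $A$. The channel returns its input under a random Pauli encryption, together with the sender's halves of many teleportation ports. It has already measured the correspondingly encrypted $W$ on the receiving half of every port. A learner who performs port-based teleportation finds out which of these results is the relevant one. The results are stored as signs of unknown commuting Pauli operators, arranged so that any one of them can be read, but only one. An entanglement-free learner can do no better than to read a result with the bias of a product state. The full proof is in SM Sec.~\ref{sm:tight}.
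\end{proof}

\section{Discussion}

When the task may be chosen freely, entanglement of the probe is necessary and sufficient for an exponential advantage over separable schemes. For the estimation of bounded expectation values, the largest advantage is given by the squared robustness.

The closest earlier results are the theorem of Piani and Watrous~\cite{pw} and the work of B\"auml, Winter and Yang~\cite{bwy}. The latter amplified the Piani--Watrous gap with mutually unbiased bases, in the spirit of information locking~\cite{locking}, and obtained a larger communication rate for channels with memory and feedback under product encodings. We borrow their idea of letting the hidden bit select a basis. Our martingale argument follows Ref.~\cite{dfrss}, our randomly scaled codes follow Dodis and Smith~\cite{ds}, and the safe reuse of one key is analogous to quantum key recycling~\cite{fs}. Li, Ye and Deng~\cite{lyd} used codes hidden behind unknown local bases to obtain an advantage of multi-copy over single-copy state learning below a noise threshold. What is new in Theorem~\ref{th:every} is a constant-versus-exponential separation for every entangled probe.

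Robustness is known to quantify single-shot advantages in discrimination tasks where the channels act on the whole resource state~\cite{tr}. Its square is a familiar sampling overhead in virtual distillation and circuit cutting~\cite{virtual,hl}. In Theorem~\ref{th:tight} the unknown channel acts on one half of the probe, and the lower bound covers all adaptive entanglement-free schemes. Its proof combines the nonlocal measurement protocol of Beigi and K\"onig~\cite{bk} with a form of conjugate coding~\cite{wiesner}, which we analyze by a Pauli second-moment bound of the kind used in Refs.~\cite{huang,source}.

The results have three limitations. First, the channels are designed for the probe. The constant $c$ in Theorem~\ref{th:every} is small, the test in part (a) searches over all keys, and the hard instances of Theorem~\ref{th:tight} have very large outputs. Second, the assisted learner measures the output and the ancilla jointly, as in Pauli channel learning. Third, our lower bounds do not cover learners that store several outputs in a quantum memory and measure them together. Such learners are not separable schemes, and SM Sec.~\ref{sm:two} shows that Theorem~\ref{th:every} would be false against them.

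Two questions remain open. Can the exponent in Corollary~\ref{co:rate} be attained by channels on $O(n)$ qubits? Does Theorem~\ref{th:every} survive when the probe is the only entangled element, so that the measurement is separable too?

\newpage
\begin{center}\textbf{\large Supplemental Material}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Preliminaries}

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms, and $D=\dim T$. Auxiliary symbols are local to each section. Besides textbook inequalities, we use the following results.

\begin{fact}[Lemma 1 of Ref.~\cite{pw}]\label{f:pos}
If $\rho$ is entangled, there is a positive trace-preserving map $\mc P$ from $S$ to a finite-dimensional system $Y$ such that $(\mc P\otimes\id)(\rho)$ has a negative eigenvalue.
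\end{fact}

\begin{fact}[Ref.~\cite{mu}]\label{f:mu}
For every $m$-qubit state, the Shannon entropies of its outcomes in the computational basis and in the Hadamard basis sum to at least $m$.
\end{fact}

\begin{fact}[Folded Reed--Solomon codes~\cite{frs}]\label{f:frs}
For every $\delta>0$ there is an integer $f$ with the following property. Evaluate the polynomials of degree less than $f\ell$ at $fn$ consecutive powers of a primitive element of a field with more than $fn$ elements, and group the values into $n$ blocks of length $f$. Then all codewords that agree with a given word in at least $\ell+\delta n$ blocks can be listed in time polynomial in the size of the field.
\end{fact}

\begin{fact}[Port-based teleportation~\cite{ih,bk}]\label{f:pbt}
For every $d$ and $\tau>0$ there are $M\ge2$ and a POVM $\{\Pi_j\}_{j=1}^M$ on $\mathbb C^d\otimes(\mathbb C^d)^{\otimes M}$ such that, for every state $\omega$ and every Hermitian $W$ on $\mathbb C^d$ with $\|W\|\le1$,
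\begin{equation}
\Big|d^{-M}\sum_j\Tr\big[\Pi_j\big(\omega\otimes(W^\tp)_j\big)\big]-\Tr[W\omega]\Big|\le\tau .
\end{equation}
Here $(W^\tp)_j$ acts as $W^\tp$ on the $j$th port and as the identity on the others.
\end{fact}

The first term is the mean of $W$ on the teleported state, because measuring $W$ on one half of a maximally entangled pair leaves $W^\tp/d$ on the other half.

\begin{fact}[Cotlar--Stein lemma]\label{f:cs}
Hermitian operators $A_1,\dots,A_M$ satisfy $\|\sum_jA_j\|\le\max_j\sum_l\|A_jA_l\|^{1/2}$.
\end{fact}

\begin{fact}[Generalized quantum Stein's lemma~\cite{stein}]\label{f:stein}
For every $r<E_R^\infty(\rho)$ there are operators $0\le Q_n\le I$ such that $\Tr[Q_n\rho^{\otimes n}]\to1$ and, for large $n$, $\Tr[Q_n\sigma]\le2^{-nr}$ for all states $\sigma$ separable across $S^n:A^n$.
\end{fact}

\section{Exponential advantage from every entangled state}\label{sm:every}

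This section proves Theorem~\ref{th:every}.

\subsection{One site}

Take $\mc P$ from Fact~\ref{f:pos}. Since $(\mc P\otimes\id)(\rho)$ has trace one and a negative eigenvalue, $\nu:=\|(\mc P\otimes\id)(\rho)\|_1>1$. Fix POVMs $\{M_x\}$ on $S$ and $\{F_y\}$ on $Y$ whose elements form bases of the Hermitian operators. For a small enough $\eta\in(0,1)$ we can expand
\begin{equation}
\eta\,\mc P(X)=\sum_{x,y}\mu(x,y)\Tr[M_xX]\,\frac{F_y}{d_Y},\qquad \mu(x,y)\in[-1,1].
\end{equation}
Let $\pi(y)=\Tr F_y/d_Y$ and $p(b|x,y)=\frac12\big(1+(-1)^b\mu(x,y)\big)$ for $b\in\{0,1\}$. Take the trace of the expansion. Since $\mc P$ preserves the trace and the $M_x$ are linearly independent, $\sum_y\pi(y)\mu(x,y)=\eta$ for every $x$. Hence
\begin{equation}\label{eq:beta}
\sum_y\pi(y)\,p(0|x,y)=\beta:=\frac{1+\eta}2\qquad\text{for every }x.
\end{equation}
Define the completely positive maps
\begin{equation}\label{eq:Phi}
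\Phi_b(X)=\sum_{x,y}p(b|x,y)\Tr[M_xX]\frac{F_y}{d_Y}=\frac12\Big(\Tr[X]\frac I{d_Y}+(-1)^b\eta\,\mc P(X)\Big).
\end{equation}
Let $\Pi_1$ project onto the negative eigenspace of $(\mc P\otimes\id)(\rho)$, and let $\Pi_0=I-\Pi_1$. With the probe $\rho$, this measurement on $YA$ guesses $b$ correctly with probability
\begin{equation}
\alpha:=\sum_b\Tr\big[\Pi_b(\Phi_b\otimes\id)(\rho)\big]=\frac{1+\eta\nu}2>\beta .
\end{equation}

Set $\delta=(\alpha-\beta)/10\le1/20$, and let $L=2d_S^2d_Y^2$ be the number of triples $(x,y,b)$. Let $m$ be any integer with $\delta m\ge\log L$, and put $q=2^m$. Then
\begin{equation}\label{eq:m}
q^\delta\ge L\ge2,\qquad m\ge\log L+3 .
\end{equation}
Identify $\F_q$ with $m$-bit strings. Let $|u;0\rangle$ and $|u;1\rangle$, for $u\in\F_q$, be the computational and Hadamard bases of an $m$-qubit register $Q$. The site channel from $S$ to $YQ$ is
\begin{equation}
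\mc G_u(X)=\sum_b\Phi_b(X)\otimes\proj{u;b}.
\end{equation}
It measures $\{M_x\}$ and then prepares a state, so it is entanglement breaking. Its average over $u$ is completely depolarizing.

\subsection{The channels and the assisted scheme}

Let $\ell=\lceil(\beta+5\delta)n\rceil$, with $n\ge1/\delta$. We need an $\F_2$-linear code $C\subseteq\F_q^n$ such that
\begin{equation}\label{eq:code}
|C|\le q^{(\beta+7\delta)n},\quad\text{and any $\ell$ coordinates of a random codeword are uniform on }\F_q^\ell .
\end{equation}
Such a code exists by the Gilbert--Varshamov argument. Put $r=\ell+\lfloor\delta n\rfloor$ and choose $n$ columns in $\F_q^r$ one at a time, each outside the span of any $\ell-1$ or fewer earlier ones. At most $2^nq^{\ell-1}<q^r$ vectors are excluded at each step. The row space of the resulting matrix satisfies \eqref{eq:code}.

A key is a pair $k=(a,s)\in(\F_q\setminus\{0\})^n\times\F_q^n$, and $\E_k$ is the uniform average. With products taken coordinatewise, define
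\begin{equation}
C_k=\{aw+s:w\in C\},\qquad\Lambda_k=\E_{u\in C_k}\ \mc G_{u_1}\otimes\cdots\otimes\mc G_{u_n}.
\end{equation}
For constant $m$, these are at most $q^{2n}=2^{O(n)}$ channels on $O(n)$ qubits.

At each site, the assisted learner measures $\{\Pi_0,\Pi_1\}$ and then measures $Q$ in the basis that it has guessed. This gives a word $\hat u\in\F_q^n$. Say that $\hat u$ \emph{fits} $k$ if it agrees with some word of $C_k$ in at least $(\alpha-\delta)n$ positions.

Under $\Lambda_k$ the guesses are correct independently with probability $\alpha$, and a correct guess gives $\hat u_i=u_i$. By Hoeffding's inequality, $\hat u$ fits $k$ except with probability $e^{-2\delta^2n}$. Under $\mc D$ the word $\hat u$ is uniform, so it fits a given $k$ with probability at most
\begin{equation}
|C|\,2^n\,q^{-(\alpha-\delta)n}\le q^{(\beta+7\delta)n+\delta n-(\beta+9\delta)n}=q^{-\delta n}.
\end{equation}
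The learner makes $N_0=\lceil3/\delta\rceil$ queries and rejects $\mc D$ if one key fits all $N_0$ words. The two error probabilities are at most $N_0e^{-2\delta^2n}$ and $q^{2n}q^{-3n}$. This proves part (a) with $c=\delta^2/20$, for large $n$.

\subsection{One query without entanglement}

\begin{lemma}\label{le:one}
For every state $\psi$ of $S^n$ and every POVM $\{E_z\}$ on $T=(YQ)^n$,
\begin{equation}
\E_k\sum_z\big|\Tr[E_z(\Lambda_k-\mc D)(\psi)]\big|\le5e^{-\delta^2n/18}.
\end{equation}
\end{lemma}

\begin{proof}
Consider the experiment in which $u$ is uniform on all of $\F_q^n$, the channel $\bigotimes_i\mc G_{u_i}$ acts on $\psi$, and the output is measured. Let $\omega_i=(x_i,y_i,b_i,u_i)$ be the internal variables of site $i$. Put $p_0(z)=\Tr E_z/D$ and $\varphi_z=E_z/\Tr E_z$, omitting zero effects. Since $D=(d_Yq)^n$, Eq.~\eqref{eq:Phi} gives
\begin{equation}\label{eq:joint}
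\Pr[z,\omega]=p_0(z)\Tr\Big[(\psi\otimes\varphi_z)\bigotimes_iR_{\omega_i}\Big],\qquad
R_{(x,y,b,u)}=p(b|x,y)\,M_x\otimes F_y\otimes\proj{u;b}.
\end{equation}
The operators $R_{(x,y,b,u)}$ form a POVM on $SYQ$. So, given $z$, the string $\omega$ is obtained by measuring the sites of $\psi\otimes\varphi_z$ one after another.

\emph{Step 1: entropy of one site.} Condition on $z$ and $\omega_{<i}$. Every effect $R$ is a product across $S:YQ$, so site $i$ is in a product state $\psi'\otimes\varphi'$. Let
\begin{equation}
\sigma_b=d_Y\Tr_Y\big[(\Phi_b(\psi')\otimes I)\varphi'\big],
\end{equation}
so that $(b_i,u_i)=(b,u)$ has conditional probability $\langle u;b|\sigma_b|u;b\rangle$. Positivity of $\mc P$ gives $\Phi_0(\psi')\ge\Phi_1(\psi')$, and hence $\sigma_0\ge\sigma_1\ge0$.

For $\sigma\ge0$, let $h_b(\sigma)$ be $\Tr\sigma$ times the entropy of measuring $\sigma/\Tr\sigma$ in basis $b$, with $h_b(0)=0$. This function is nonnegative, homogeneous and concave, and is therefore monotone. By Fact~\ref{f:mu}, under our conditioning,
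\begin{equation}\label{eq:site}
H(\omega_i)\ge H(u_i|b_i)=h_0(\sigma_0)+h_1(\sigma_1)\ge h_0(\sigma_1)+h_1(\sigma_1)\ge m\Pr[b_i=1].
\end{equation}

\emph{Step 2: concentration.} Define
\begin{equation}
\Theta_i=\frac1m\log\frac1{\Pr[\omega_i|z,\omega_{<i}]}+(1-b_i)\ \ge0 .
\end{equation}
By \eqref{eq:site}, $\E[\Theta_i|z,\omega_{<i}]\ge1$. As $\omega_i$ takes $Lq$ values, the logarithm exceeds $\log(Lq)+h$ with conditional probability at most $2^{-h}$. Its conditional $L^2$ norm is thus at most $\log(Lq)+\sqrt2/\ln2\le2m$, by \eqref{eq:m}. Hence $\E[\Theta_i^2|z,\omega_{<i}]\le9$. Using $e^{-v}\le1-v+v^2/2$ for $v\ge0$, we get
\begin{equation}
\E\big[e^{-\lambda\Theta_i}\big|z,\omega_{<i}\big]\le e^{-\lambda+9\lambda^2/2}\qquad(\lambda\ge0).
\end{equation}
Iterating and applying Markov's inequality with $\lambda=\delta/9$ gives $\Pr[\sum_i\Theta_i\le(1-\delta)n]\le e^{-\delta^2n/18}$.

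Now sum \eqref{eq:joint} over $z$, using $\sum_zp_0(z)\varphi_z=I/D$. The $y_i$ become independent with law $\pi$, and independent of $x$. By \eqref{eq:beta}, the $b_i$ are then independent with $\Pr[b_i=0]=\beta$, whatever $\psi$ is. So $\Pr[\sum_i(1-b_i)\ge(\beta+\delta)n]\le e^{-2\delta^2n}$. Outside these two events,
\begin{equation}\label{eq:light}
\Pr[\omega|z]\le q^{-(1-\beta-2\delta)n}.
\end{equation}
Split $\Pr[u|z]=g_z(u)+r_z(u)$, where $g_z$ collects the strings $\omega$ that satisfy \eqref{eq:light}. There are $L^n\le q^{\delta n}$ strings $(x,y,b)$, so
\begin{equation}\label{eq:split}
\max_ug_z(u)\le q^{-(1-\beta-3\delta)n},\qquad\sum_zp_0(z)\|r_z\|_1\le2e^{-\delta^2n/18}.
\end{equation}

\emph{Step 3: averaging over the key.} For $g:\F_q^n\to[0,\infty)$, put $\Gamma_kg=q^n\E_{u\in C_k}g(u)$. Since $s$ is uniform, $\E_k\Gamma_kg=\|g\|_1$. Bayes' rule gives
\begin{equation}\label{eq:bayes}
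\Tr[E_z\Lambda_k(\psi)]=p_0(z)(\Gamma_kg_z+\Gamma_kr_z),\qquad\Tr[E_z\mc D(\psi)]=p_0(z)(\|g_z\|_1+\|r_z\|_1).
\end{equation}
Let $\chi_\xi(u)=(-1)^{\operatorname{tr}\sum_i\xi_iu_i}$, with $\operatorname{tr}$ the trace from $\F_q$ to $\F_2$. Let $\hat g(\xi)=\sum_ug(u)\chi_\xi(u)$ and $C^\perp=\{\xi:\chi_\xi=1\text{ on }C\}$. Fourier inversion gives
\begin{equation}
\Gamma_kg=\sum_\xi\hat g(\xi)\,\chi_\xi(s)\,\mathbf 1[a\xi\in C^\perp].
\end{equation}
By \eqref{eq:code}, the group $C^\perp$ has no nonzero word of weight at most $\ell$. It follows that $\Pr_a[a\xi\in C^\perp]\le(q-1)^{-\ell}$ for $\xi\ne0$. Indeed, the probability vanishes if $\xi$ has weight at most $\ell$. Otherwise, pick $\ell$ positions in the support of $\xi$ and fix $a$ elsewhere. Different choices on these positions give different words at distance at most $\ell$, so at most one of them lies in $C^\perp$.

By orthogonality of the $\chi_\xi(s)$, Parseval's identity, \eqref{eq:split} and \eqref{eq:m},
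\begin{equation}
\operatorname{Var}_k(\Gamma_kg_z)\le(q-1)^{-\ell}q^n\sum_ug_z(u)^2\le2^nq^{-(\beta+5\delta)n}q^{(\beta+3\delta)n}\le2^{-n}.
\end{equation}
Also $\E_k\big|\Gamma_kr_z-\|r_z\|_1\big|\le2\|r_z\|_1$. By \eqref{eq:split} and \eqref{eq:bayes}, the quantity in the lemma is at most $2^{-n/2}+4e^{-\delta^2n/18}\le5e^{-\delta^2n/18}$.
\end{proof}

\subsection{Many queries}

Fix an entanglement-free scheme with $N$ queries. Let $o_t$ be the outcome recorded after query $t$, and let $o_0$ be the initial randomness. Each $\Lambda_k$ begins by measuring $\{M_x\}^{\otimes n}$, and we may implement $\mc D$ in the same way. Let $x^{(t)}$ be the result of this measurement in query $t$, and let $x^{(N+1)}$ be trivial.

The pairs $(o_{<t},x^{(t)})$ form a classical Markov chain. Write $P_k^t$ and $P_0^t$ for their laws under $\Lambda_k$ and $\mc D$, and $K_k^t$ and $K_0^t$ for the transition kernels. Then $P_k^1=P_0^1$, and
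\begin{equation}
\|P_k^{t+1}-P_0^{t+1}\|_1\le\|P_k^t-P_0^t\|_1+\|(K_k^t-K_0^t)P_0^t\|_1 .
\end{equation}
In the last term, condition on $o_{<t}$. Under $P_0^t$, the string $x^{(t)}$ comes from measuring a state $\psi$ that does not depend on $k$. The pair $(o_t,x^{(t+1)})$ is the outcome of a POVM on $T$, namely the learner's instrument followed by $\{M_x\}^{\otimes n}$, and this POVM does not depend on $k$ either. So Lemma~\ref{le:one} bounds the average of the last term over $k$. The laws $p_k$ and $p_0$ of the full record therefore satisfy
\begin{equation}
\E_k\|p_k-p_0\|_1\le5Ne^{-\delta^2n/18}.
\end{equation}
Deciding between $\mc D$ and $\Lambda_k$ with error at most $1/3$, by any rule that may depend on $k$, requires $\|p_k-p_0\|_1\ge2/3$. Thus $N\ge\frac2{15}e^{\delta^2n/18}$, which proves part (b) for large $n$.

For the last statement of the theorem, note that the bounds above hold for every $m$ with $\delta m\ge\log L$ and every code satisfying \eqref{eq:code}. Take the code of Fact~\ref{f:frs} over the smallest field $\F_{2^e}$ with $2^e>fn$. Identify its blocks $\F_2$-linearly with $\F_q$, where $m=ef=\Theta(\log n)$. It has $q^\ell$ words, and any $\ell$ blocks are uniform by polynomial interpolation. Given $k$, the learner computes $a^{-1}(\hat u-s)$ and list decodes it. Since $(\alpha-\delta)n\ge\ell+\delta n$, this decides in polynomial time whether $\hat u$ fits $k$. This completes the proof of Theorem~\ref{th:every}. \qed

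\section{Tight bounds on the advantage of a probe}\label{sm:tight}

This section proves Theorem~\ref{th:tight} and Corollary~\ref{co:rate}. The function $\gamma$ is a norm on Hermitian operators, with dual norm
\begin{equation}
\|W\|_\times=\max_{\psi,\varphi\ \text{states}}\big|\Tr[W(\psi\otimes\varphi)]\big| .
\end{equation}
By the minimax theorem, for $0\le\kappa<1$,
\begin{equation}\label{eq:dual}
\gamma_\kappa(\rho)=\min_{\|\Delta\|_1\le\kappa}\ \max_{\|V\|_\times\le1}\Tr[V(\rho+\Delta)]=\max_{\|V\|_\times\le1}\big(\Tr[V\rho]-\kappa\|V\|\big)\ge1-\kappa .
\end{equation}

\subsection{Upper bounds}

Let $X=\sum_ic_i\psi_i\otimes\varphi_i$ with $\sum_i|c_i|=\gamma(X)$. Draw $i$ with probability $|c_i|/\gamma(X)$, feed $\psi_i$ to $\Lambda$, and measure the POVM $\{\Tr_A[E_z(I\otimes\varphi_i)]\}_z$ on $T$. For each $k$, record $\gamma(X)\operatorname{sgn}(c_i)g_k(z)$. This number is bounded by $\gamma(X)$ in absolute value, and its mean is within $\|X-\rho\|_1$ of $f_k(\Lambda)$.

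Taking $X=\rho$ gives $V_N(\rho)\le\gamma(\rho)^2/N$. Taking the minimizer for $\gamma_{\varepsilon/2}(\rho)$, Chebyshev's inequality shows that $\lceil12\gamma_{\varepsilon/2}^2/\varepsilon^2\rceil\le13\gamma_{\varepsilon/2}^2/\varepsilon^2$ queries suffice.

\subsection{A task for every observable}

\begin{proposition}\label{pr:hard}
Let $W$ be Hermitian on $SA$ with $\|W\|\le1$, and let $\tau>0$. There are a $\rho$-task $\{f_k\}_k$ and channels $\{\Lambda_k\}_k$ such that:
\begin{enumerate}
\item[(i)] $f_k(\mc D)=0$ and $|f_k(\Lambda_k)-\Tr[W\rho]|\le\tau$ for every $k$.
\item[(ii)] For every state $\varphi$ of $T$ and all states $\psi_k$ of $S$, which may depend on $k$,
\begin{equation}
\E_k\big(D\Tr[\varphi\Lambda_k(\psi_k)]-1\big)^2\le(\|W\|_\times+\tau)^2 .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
The output is $T=T_1T_2$, with dimensions $D_1$ and $D_2$.

\emph{The first register.} Let $d=d_Sd_A$, and take $M$ and $\{\Pi_j\}$ from Fact~\ref{f:pbt}. The register $T_1$ consists of a copy $S'$ of $S$ and $M$ ports, each a copy of $SA$. Let $U_y$ be a uniformly random Weyl (generalized Pauli) operator on $S$, and put $W_y=(U_y\otimes I)W(U_y\otimes I)^\dagger$. For $e\in\{\pm1\}^M$ and $J\subseteq\{1,\dots,M\}$, define
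\begin{equation}
\mc I_e(X)=\E_y\,U_yXU_y^\dagger\otimes\bigotimes_{j=1}^M\frac{I+e_jW_y^\tp}{2d},\qquad
O_J(X)=d_S\E_y\,U_yXU_y^\dagger\otimes\prod_{j\in J}(W_y^\tp)_j .
\end{equation}
The maps $\mc I_e$ form an instrument, and $\sum_e\big(\prod_{j\in J}e_j\big)\mc I_e=O_J/D_1$. For every state $\psi$,
\begin{equation}\label{eq:O}
O_\emptyset(\psi)=I,\qquad\|O_J(\psi)\|\le1,\qquad\|O_{\{j\}}(\psi)\|\le\|W\|_\times .
\end{equation}
The first two statements follow from $d_S\E_yU_y\psi U_y^\dagger=I$ and $\|W\|\le1$.

For the third, let $S_jA_j$ be port $j$. Apart from identities on the other ports, $O_{\{j\}}(\psi)$ is the twirl of $d_S\,\psi\otimes W^\tp$ by $U_y\otimes\bar U_y$ on $S'S_j$. The Bell states $(U\otimes I)|\Psi\rangle$, with $U$ a Weyl operator and $|\Psi\rangle$ the standard maximally entangled state, are eigenvectors of these unitaries with distinct characters. The twirl therefore keeps only the diagonal blocks in the Bell basis. The block labeled by $U$ is the operator $\big(\Tr_S[(U^\dagger\psi U\otimes I)W]\big)^\tp$ on $A_j$, whose norm is at most $\|W\|_\times$.

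\emph{The second register.} The register $T_2$ has a cell of $m\ge2$ qubits for each pair $j<l$ of ports. A key $k$ assigns to each cell a pair of nonzero strings $(a_{jl},c_{jl})$ in $\F_2^m$ with $a_{jl}\cdot c_{jl}=0$. There are $(2^m-1)(2^{m-1}-1)\ge4^m/8$ such pairs, and under the uniform average $\E_k$ the cells are independent.

Let $G_{k,j}$ act as $Z^{a_{jl}}$ on the cells with $l>j$, as $X^{c_{lj}}$ on the cells with $l<j$, and trivially on cells that do not involve $j$. Two of these operators overlap in a single cell, where they commute. For $J\ne\emptyset$, the product $G_{k,J}=\prod_{j\in J}G_{k,j}$ is a traceless Hermitian Pauli operator. Hence
\begin{equation}\label{eq:Lambda}
\Lambda_k(X)=\sum_e\mc I_e(X)\otimes\frac1{D_2}\prod_j(I+e_jG_{k,j})=\frac1D\sum_JO_J(X)\otimes G_{k,J}
\end{equation}
is a channel.

\emph{The task.} Measure $\{\Pi_j\}$ on $S'A$ and the ports. On outcome $j$, measure the cells $(j,l)$ with $l>j$ in the $Z$ basis and the cells $(l,j)$ with $l<j$ in the $X$ basis. This POVM does not depend on $k$. Its outcome $z$ determines the value $g_k(z)=\pm1$ of $G_{k,j}$ for every $k$. Thus
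\begin{equation}
f_k(\Lambda)=\sum_j\Tr\big[(\Pi_j\otimes G_{k,j})(\Lambda\otimes\id)(\rho)\big],
\end{equation}
and $f_k(\mc D)=0$. For $\Lambda_k$, only $J=\{j\}$ in \eqref{eq:Lambda} contributes to the $j$th term. With $\rho_y=(U_y\otimes I)\rho(U_y\otimes I)^\dagger$,
\begin{equation}
f_k(\Lambda_k)=\E_y\,d^{-M}\sum_j\Tr\big[\Pi_j\big(\rho_y\otimes(W_y^\tp)_j\big)\big].
\end{equation}
Since $\Tr[W_y\rho_y]=\Tr[W\rho]$, Fact~\ref{f:pbt} gives (i).

\emph{A second-moment bound.} Put $\zeta=(8D_1/2^m)^{1/2}$. Let $P=P'\otimes P''$ be a random Pauli operator on $T_2$. Suppose that $P'$ acts on one cell, is independent of $P''$, and takes each value (up to phase) with probability at most $8/4^m$. We claim that every random operator $B$ on $T_1$, however it is correlated with $P$, satisfies
\begin{equation}\label{eq:pauli}
\|\E\,B\otimes P\|\le\zeta\,\big(\E\|B\|^2\big)^{1/2}.
\end{equation}
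To see this, fix unit vectors $v,v'$ and let $Y_P=\Tr_{T_2}[(I\otimes P)|v\rangle\langle v'|]$. Then $|\langle v'|B\otimes P|v\rangle|\le\|B\|\sqrt{D_1}\|Y_P\|_2$. For fixed $P''$, let $Y'$ be the partial trace of $P''|v\rangle\langle v'|$ over the other cells, so that $\|Y'\|_2\le\|Y'\|_1\le1$. Orthogonality of the Pauli operators gives $\sum_{P'}\|Y_P\|_2^2=2^m\|Y'\|_2^2\le2^m$. So $\E\|Y_P\|_2^2\le8/2^m$, and \eqref{eq:pauli} follows by the Cauchy--Schwarz inequality.

\emph{Proof of (ii).} Let $x_k=D\Tr[\varphi\Lambda_k(\psi_k)]-1$. Choose real numbers $w_k$ with $\E_kw_k^2=1$ and $\E_kw_kx_k=(\E_kx_k^2)^{1/2}$. By \eqref{eq:Lambda},
\begin{equation}
\big(\E_kx_k^2\big)^{1/2}\le\Big\|\sum_{J\ne\emptyset}A_J\Big\|,\qquad A_J=\E_k\,w_k\,O_J(\psi_k)\otimes G_{k,J}.
\end{equation}
The $A_J$ are Hermitian, and we have three estimates.
\begin{itemize}
\item If $J$ contains $j<l$, then $G_{k,J}$ acts on the cell $(j,l)$ as $Z^{a_{jl}}X^{c_{jl}}$. So $\|A_J\|\le\zeta$, by \eqref{eq:O} and \eqref{eq:pauli}.
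\item By \eqref{eq:O}, $\|A_{\{j\}}\|\le\|W\|_\times$.
\item For $j<l$, write $A_{\{j\}}A_{\{l\}}$ as an average over two independent keys $k,k'$. The operator $G_{k,j}G_{k',l}$ acts on the cell $(j,l)$ as $Z^{a_{jl}}X^{c'_{jl}}$, which is uniform over $(2^m-1)^2$ values. Applying \eqref{eq:pauli} with $B=w_kw_{k'}O_{\{j\}}(\psi_k)O_{\{l\}}(\psi_{k'})$ gives $\|A_{\{j\}}A_{\{l\}}\|\le\zeta$.
\end{itemize}
With Fact~\ref{f:cs} for the singletons, these give $(\E_kx_k^2)^{1/2}\le\|W\|_\times+M\sqrt\zeta+2^M\zeta$. Neither $M$ nor $D_1$ depends on $m$, so (ii) holds for large $m$.
\end{proof}

\subsection{Lower bounds}

Take the task of Proposition~\ref{pr:hard}, and let $\Lambda_{k,\theta}=(1-\theta)\mc D+\theta\Lambda_k$ for $0\le\theta\le1/2$. Then $f_k(\Lambda_{k,\theta})=\theta f_k(\Lambda_k)$. Fix an entanglement-free scheme with $N$ queries, and let $p_{k,\theta}$ and $p_0$ be the laws of its record $o$ under $\Lambda_{k,\theta}$ and $\mc D$.

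Given $o_{<t}$, let $E_t$ be the POVM effect on $T$ associated with the outcome $o_t$. Records containing a zero effect never occur, so we may put $\varphi_t=E_t/\Tr E_t$. Let $\psi_{k,t}$ be the state entering query $t$ under $\Lambda_{k,\theta}$, conditioned on $o_{<t}$. Multiplying conditional probabilities gives
\begin{equation}\label{eq:ratio}
p_{k,\theta}(o)=p_0(o)\prod_{t=1}^N(1+\theta x_{k,t}),\qquad x_{k,t}=D\Tr[\varphi_t\Lambda_k(\psi_{k,t})]-1\ge-1 .
\end{equation}
Write $\E_0$ for the average over $p_0$. Trace preservation and part (ii) of the proposition give
\begin{equation}\label{eq:mart}
\E_0[x_{k,t}\,|\,o_{<t}]=0,\qquad\E_k\,x_{k,t}^2\le(\|W\|_\times+\tau)^2\quad\text{for every }o.
\end{equation}
It matters here that (ii) allows the input to depend on $k$, as $\psi_{k,t}$ does when queries are concatenated.

\emph{Sample complexity.} Let $\kappa=5\varepsilon$, let $V$ be optimal in \eqref{eq:dual}, and set $W=\kappa V/\Tr[V\rho]$. Since $\Tr[V\rho]=\gamma_\kappa(\rho)+\kappa\|V\|$,
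\begin{equation}
\|W\|\le1,\qquad\Tr[W\rho]=5\varepsilon,\qquad\|W\|_\times\le5\varepsilon/\gamma_{5\varepsilon}(\rho).
\end{equation}
Take $\theta=1/2$ and $\tau<\varepsilon$. Then $f_k(\Lambda_{k,1/2})>2\varepsilon$ while $f_k(\mc D)=0$. If the scheme solves the task, $p_{k,1/2}$ and $p_0$ have total variation distance at least $1/3$ for every $k$. We use Pinsker's inequality, the bound $-\ln(1+v)\le-v+v^2$ for $v\ge-1/2$, and \eqref{eq:mart}:
\begin{equation}
\frac29\le\E_k\E_0\ln\frac{p_0(o)}{p_{k,1/2}(o)}\le\frac14\sum_t\E_0\E_kx_{k,t}^2\le\frac N4\Big(\frac{5\varepsilon}{\gamma_{5\varepsilon}(\rho)}+\tau\Big)^2 .
\end{equation}
Since $8/225>1/30$, a small enough $\tau$ gives $N\ge\gamma_{5\varepsilon}(\rho)^2/(30\varepsilon^2)$.

\emph{Variance.} By \eqref{eq:dual} with $\kappa=0$, there is a $W$ with $\|W\|=1$ and $\Tr[W\rho]=\gamma(\rho)\|W\|_\times$. Unbiasedness gives $\sum_op_{k,\theta}(o)\hat f_k(o)=\theta f_k(\Lambda_k)$. Differentiate at $\theta=0$ using \eqref{eq:ratio}, in which $x_{k,t}$ is continuous in $\theta$. With $x_{k,t}$ now evaluated at $\theta=0$,
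\begin{equation}
f_k(\Lambda_k)^2=\Big(\E_0\Big[\hat f_k\sum_tx_{k,t}\Big]\Big)^2\le\operatorname{Var}_0(\hat f_k)\sum_t\E_0x_{k,t}^2 .
\end{equation}
Here we used $\E_0\hat f_k=0$ and the orthogonality of martingale differences. By \eqref{eq:mart}, the last sum is at most $N(\|W\|_\times+\tau)^2$ for some $k$. Hence, for small $\tau$,
\begin{equation}
V_N(\rho)\ge\frac1N\Big(\frac{\Tr[W\rho]-\tau}{\|W\|_\times+\tau}\Big)^2 .
\end{equation}
Letting $\tau\to0$ gives $V_N(\rho)\ge\gamma(\rho)^2/N$. This completes the proof of Theorem~\ref{th:tight}. \qed

\subsection{Many copies}

\begin{proof}[Proof of Corollary~\ref{co:rate}]
For $r<E_R^\infty(\rho)$, take $Q_n$ from Fact~\ref{f:stein} and put $V=2^{nr}Q_n$ in \eqref{eq:dual}. This gives $\gamma_{5\varepsilon}(\rho^{\otimes n})\ge(1-5\varepsilon-o(1))2^{nr}$.

For $r>E_C(\rho)$ and large $n$, some LOCC map turns a maximally entangled state $\Psi_K$ of Schmidt rank $K\le2^{nr}$ into a state within $\varepsilon/2$ of $\rho^{\otimes n}$ in trace norm. Such maps preserve separability, so they do not increase $\gamma$. Since $\gamma(\Psi_K)=2K-1$~\cite{vt}, we get $\gamma_{\varepsilon/2}(\rho^{\otimes n})\le2^{nr+1}$. Now apply Theorem~\ref{th:tight}. For pure states, $E_R^\infty$ and $E_C$ both equal the entropy of entanglement.
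\end{proof}

Taking $V=K\Psi_K$ in \eqref{eq:dual} gives $(1-\kappa)K\le\gamma_\kappa(\Psi_K)\le2K$. With $K=2^n$, this is the bound $\Theta(4^n/\varepsilon^2)$ quoted in the main text.

\section{Two known channels}\label{sm:two}

\begin{proof}[Proof of Proposition~\ref{pr:two}]
Let $\mc N$ be the qubit depolarizing channel that multiplies the Pauli matrices $\sigma_1,\sigma_2,\sigma_3$ by $v\ge0$. The probe is a Bell pair with $\mc N$ applied to the ancilla. Its fidelity is $(1+3v)/4$, so the hypothesis reads $1-v-3v^2\ge0$.

Let $H=I\otimes H_0+\sum_i\sigma_i\otimes H_i$ be Hermitian on a qubit and any other system. For the six vectors $r\in\{\pm e_1,\pm e_2,\pm e_3\}$, put $M_r=(I+r\cdot\sigma)/6$ and $H^{(r)}=H_0+3v\sum_ir_iH_i$. Direct expansion gives
\begin{align}
(\mc N\otimes\id)(H)&=\sum_rM_r\otimes H^{(r)},\\
(\mc N\otimes\id)(H^2)-\sum_rM_r\otimes(H^{(r)})^2&=v\Big(\sum_{i=1}^3\sigma_i\otimes H_i\Big)^2+(1-v-3v^2)\,I\otimes\sum_{i=1}^3H_i^2\ \ge0 .
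\end{align}
Since $\mc N$ is self-adjoint and completely positive, we can apply these relations to the $n$ ancilla qubits in turn. Measuring $\{M_r\}$ on half of a Bell pair prepares a random Pauli eigenstate on the other half. So every observable $H$ on $TA^n$ has an entanglement-free substitute: feed in random Pauli eigenstates and measure the corresponding observable on $T$. For every channel, the substitute has the same mean as $H$ and no larger second moment.

Let $\omega_0,\omega_1$ be the states of $TA^n$ produced by the two channels, and let $F=\|\sqrt{\omega_0}\sqrt{\omega_1}\|_1$. If $N$ copies distinguish them with error at most $1/3$, then $F^{2N}\le8/9$, so $1-F\ge1/(18N)$. Some POVM $\{E_z\}$ has outcome laws $p_0,p_1$ with $\sum_z\sqrt{p_0p_1}=F$~\cite{fc}. Put
\begin{equation}
H=\sum_z\frac{p_0-p_1}{p_0+p_1}E_z,\qquad\Delta=\sum_z\frac{(p_0-p_1)^2}{p_0+p_1}\ge2(1-F)\ge\frac1{9N},
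\end{equation}
omitting outcomes with $p_0+p_1=0$. The two means of $H$ differ by $\Delta$, and both second moments are at most $\Delta$. By Chebyshev's inequality, $108N\ge12/\Delta$ runs of the substitute decide with error at most $1/3$.
\end{proof}

Finally, apply the same substitution to the channel $\Lambda^{\otimes N_0}$ and the accepting effect of the test in Theorem~\ref{th:every}(a). For the probes of Proposition~\ref{pr:two}, it shows that product inputs solve the problem with $O(N_0)$ queries if $N_0$ outputs can be stored and measured jointly. So Theorem~\ref{th:every} cannot be extended to learners with such a quantum memory.

\end{document}
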